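# Stable Means without an Invariant Metric: A Classification on Lie Groups and Homogeneous Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract:** The mean of geometric measurements should not depend on the reference frame. For the Fréchet mean, this stability follows from an invariant metric, but many spaces have none. Pennec asked in 2004 whether a weaker condition could suffice, in particular for rigid transformations.

We answer with a classification. Let a connected Lie group act transitively on a manifold. We prove that the manifold carries a proper distance with stable Fréchet means if and only if it is, equivariantly, the product of a Riemannian manifold with an isometric action, an affine space with an affine action, and copies of the real line. The distance must induce the topology, but no smoothness is assumed. The same splitting, taken locally, characterizes the existence of a continuous symmetric loss whose minimizers are stable for concentrated samples and small transformations.

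For a connected Lie group with its left and right translations, we also solve this local problem for asymmetric losses. A solution exists exactly when the Lie algebra is a sum of a compact one and of unital associative algebras modulo scalars. In particular, for $n\ge3$, no bi-invariant mean on $SE(n)$ can be defined by minimizing a sum of continuous losses, even for concentrated samples. On $SE(2)$, an asymmetric loss succeeds locally, but no distance does.

**Key-words:** Fréchet mean, invariance, Lie groups, homogeneous manifolds, rigid transformations.

## 1 Introduction

The usual way to average measurements $x_1,\dots,x_N$ on a manifold is to choose a distance and minimize $\sum_i \mathrm{dist}(x_i,y)^2$ over $y$. When a group of changes of frame acts on the manifold, transforming the data should transform the mean in the same way. [Pennec, 2004] proves this stability for invariant Riemannian metrics, and shows on planar rigid transformations that left invariance alone does not make the mean consistent with all the group operations. That report ends with two questions. Can some other metric give symmetric properties on a non-compact Lie group? Can a condition weaker than invariance ensure stability on a homogeneous manifold?

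Two familiar means are stable without any invariant distance. The arithmetic mean commutes with affine maps. The median on the line, which is the Fréchet mean of the distance $|s-t|^{1/2}$, commutes with increasing homeomorphisms. Our main result, Theorem 3, says that these two examples and the invariant Riemannian metrics account for all homogeneous manifolds with a stable proper distance.

Section 2 attaches a finite-dimensional semisimple algebra to any locally stable loss. Section 3 uses it to treat arbitrary losses on Lie groups. Section 4 treats symmetric losses and distances on homogeneous manifolds. Four technical proofs are deferred to the appendices.

**Earlier approaches.** [Pennec and Arsigny, 2012] obtain a bi-invariant mean on every Lie group, for concentrated data, by replacing the minimization with a barycentric equation. [Miolane and Pennec, 2015] look for bi-invariant pseudo-metrics. [Khan et al., 2025] compare the available means and ask when the barycentric one minimizes a least-squares cost.

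The closest work is [Diatta et al., 2024], on non-invariant metrics whose Levi-Civita connection is the canonical Cartan–Schouten connection. It shows that a solvable group has such a Riemannian metric exactly when it is nilpotent of step at most two. More generally, the stability of a Riemannian mean forces the group to act by affine transformations, which are described by de Rham's decomposition [Kobayashi and Nomizu, 1963, chap. VI]. This is the model for our splitting. A general distance or loss, however, provides neither a connection nor derivatives.

### 1.1 Losses, means and stability

Throughout, a connected Lie group $G$ acts smoothly and transitively on a manifold $M$ with origin $o$. Distances are assumed to induce the topology. A distance is *proper* if its closed balls are compact, as for a complete Riemannian metric.

A *loss* on an open set $O\subset M$ is a continuous function $\rho:O\times O\to[0,\infty)$ that vanishes exactly on the diagonal. Any continuous cost for which a single measurement is its own unique mean becomes a loss after subtracting $\rho(x,x)$. We write

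$$\rho^g(x,y)=\rho(gx,gy),\qquad \rho(\mu,y)=\int\rho(x,y)\,d\mu(x),\qquad \mathbb E[\mu]=\arg\min_y\rho(\mu,y),$$

and $\rho(\mu,\nu)$ when both variables are integrated. A *sample* is a measure $\frac1N\sum_i\delta_{x_i}$.

**Definition 1 (Stability)** *A proper distance is stable if, for $\rho=\mathrm{dist}^2$, we have $\mathbb E[g\mu]=g\,\mathbb E[\mu]$ for all samples $\mu$ and all $g\in G$.*

*A loss defined near $o$ is locally stable if this equality holds for all samples in some neighborhood of $o$ and all $g$ in some neighborhood of the identity $e$. Here the minimum is taken over a fixed compact neighborhood of $o$.*

The choice of the compact neighborhood does not matter, because the minimizers approach $o$ when the sample does. The square of a stable distance is locally stable.

### 1.2 Classical results

We use the following facts.

* **Wedderburn's theorem.** A semisimple unital algebra of endomorphisms of a finite-dimensional real vector space is a product of components $\mathrm{Mat}_p(\mathbb K)$, with $\mathbb K=\mathbb R,\mathbb C$ or $\mathbb H$. The image of the unit of a component is isomorphic to some $\mathrm{Mat}_{p\times q}(\mathbb K)$. The component acts there on the left, and its commutant consists of the right multiplications. All derivations of the algebra are inner.
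* **[Milnor, 1976, Lemma 7.5].** Call a Lie algebra *compact* if it has an ad-invariant scalar product. A connected group with such a Lie algebra is the product of a compact group and a vector space.
* **Lie's classification** [Ghys, 2001, §4.1]. Up to conjugacy, a connected Lie group acting effectively and transitively on the line is the translation group, the orientation-preserving affine group, or the universal cover of $PSL_2(\mathbb R)$. On the circle, it is the rotation group or the $k$-fold cover of $PSL_2(\mathbb R)$ acting on the $k$-fold cover of the projective line.

## 2 The algebra of a stable loss

Stability means that $\rho$ and its translates $\rho^g$ have the same minimizers. For smooth losses and under richness assumptions, the gradients of two such losses differ by a matrix independent of the data. This is Osband's principle [Osband, 1985, Fissler and Ziegel, 2016]. In our setting, transitivity supplies both the smoothness and the richness.

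### 2.1 Comparing a loss with its translates

Let $\mathcal D(O)$ be the space of smooth signed densities with compact support in $O$, and $\mathcal D_0(O)$ the subspace of those with total mass zero. Differentials and Hessians refer to the second variable.

**Proposition 1 (Comparison with the translates)** *Let $\rho$ be locally stable. There are non-empty open sets $\Omega'\subset\Omega\subset M$, an open neighborhood $W$ of $e$, and a loss $\sigma$ defined around $W\Omega$, symmetric if $\rho$ is, with the following properties.*

*(a) For $\nu\in\mathcal D(\Omega)$, the function $\sigma^g(\nu,y)$ is smooth in $(g,y)\in W\times\Omega$.*

*(b) The covectors $d\sigma(\nu,y)$, $\nu\in\mathcal D_0(\Omega)$, span $T_y^*M$ at every $y\in\Omega'$. For each open $O\subset\Omega$, those with $\nu\in\mathcal D_0(O)$ span on a dense open subset of $O$.*

*(c) Each $y\in\Omega'$ is a critical point of some $\sigma(\mu_y,\cdot)$, $\mu_y\in\mathcal D(\Omega)$, with a positive definite Hessian $H_y$.*

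*(d) There are endomorphisms $\Phi_g(y)$ of $T_yM$, smooth in $(g,y)\in W\times\Omega'$, such that*

$$d\sigma^g(\nu,y)=d\sigma(\nu,y)\circ\Phi_g(y)\qquad\text{for all }\nu\in\mathcal D(\Omega).\tag{1}$$

*If $\rho$ is the square of a stable distance (the global case), one can take $\Omega'=\Omega=M$ and $W=G$. Moreover $\sqrt\sigma$ is then a proper distance, and for each sample $\mu$ the functions $\sigma^g(\mu,\cdot)$ have a common minimizer.*

The proof is in Appendix A.

### 2.2 An invariant bundle of algebras

Let $\mathcal N_y$ be the algebra generated by the $\Phi_g(y)$, $g\in W$. It contains $\Phi_e=\mathrm{Id}$. In local statements, "invariant" refers to the local flows of the action. We often use the following observation, obtained by differentiating $df\circ B$ for a field of endomorphisms $B$:

$$df\circ B\text{ closed and }df(y)=0\quad\Longrightarrow\quad \mathrm{Hess}_yf(BX,Y)=\mathrm{Hess}_yf(X,BY).\tag{2}$$

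**Proposition 2 (Structure algebra)** *After shrinking $\Omega'$, which is unnecessary in the global case, the $\mathcal N_y$ form a smooth invariant bundle of semisimple algebras. Each component is either $\mathbb R$ or $\mathrm{Mat}_p(\mathbb K)$ with $p\ge2$.*

**Proof:** By (1) and (2), the generators are self-adjoint for $H_y$. Thus $\mathcal N_y$ is closed under adjoints, hence semisimple. The generators have real eigenvalues, so a component that is a division algebra is $\mathbb R$.

Applying (1) to $\sigma^{hg}(\nu,y)=\sigma^h(g\nu,gy)$ gives

$$\Phi_{hg}=\Phi_g\cdot g^*\Phi_h.$$

Near a point where $\dim\mathcal N_y$ is maximal, the algebras form a smooth bundle generated by finitely many $\Phi_h$. For $g$ near $e$, $\Phi_g$ is invertible, so that $g^*\Phi_h\in\mathcal N$. This proves invariance. In the global case, every $\Phi_g$ is invertible by (b), and the formula gives invariance on all of $M$. ■

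The fibers of $\mathcal N$ are conjugate by transitivity. Hence the units of the components are, locally, smooth invariant fields of projectors.

## 3 The case of connected Lie groups

Here $M=G$, and the acting group is $G\times G$, by left and right translations. An associative algebra is viewed as a Lie algebra through its commutator.

**Theorem 1 (Lie groups with a locally stable loss)** *A connected Lie group has a loss that is locally stable under left and right translations if and only if its Lie algebra has the form*

$$\mathfrak g\simeq\mathfrak k\oplus A_1/\mathbb R1\oplus\dots\oplus A_s/\mathbb R1,$$

*where $\mathfrak k$ is compact and the $A_j$ are finite-dimensional real associative algebras with unit.*

### 3.1 Construction of the losses

The question is local and losses can be added on a product, so it suffices to treat each summand. For $\mathfrak k$, take the squared distance of a bi-invariant metric.

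For a unital algebra $A$, let $L_x$ be left multiplication by $x$ and $\ell(x)=\mathrm{Tr}(L_x)/\dim A$. The group $\{x\in A:\det L_x=1\}$ has Lie algebra $\ker\ell\simeq A/\mathbb R1$. With any Euclidean norm on $A$, set near $1$

$$\rho(x,y)=\ell(x)\left\|\frac{x}{\ell(x)}-\frac{y}{\ell(y)}\right\|^2.$$

This is the usual weighted least-squares loss for a ratio of expectations. Its minimizer satisfies $y/\ell(y)=\sum x_i/\sum\ell(x_i)$. Thus the mean is the positive multiple of $\sum x_i$ that lies in the group, and it commutes with translations on both sides.

### 3.2 Necessity of the condition

Translating the loss, we may assume that $e\in\Omega'$. Then $\mathrm{ad}\,\mathfrak g$ normalizes $\mathcal N_e$, and therefore commutes with the units of its components. Their images give a decomposition into ideals,

$$\mathfrak g=\bigoplus_i\mathfrak g_i,\qquad \mathfrak g_i\simeq\mathrm{Mat}_{p\times q}(\mathbb K)\ \text{ as a module},$$

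where $p,q,\mathbb K$ depend on $i$. Fix $i$, put $m=\dim\mathfrak g_i$, and let $\Lambda$ be a small connected neighborhood of $e$ in the corresponding subgroup. By invariance, the $\Phi_g$ preserve $T\Lambda$. Hence (1) restricts to the functions $f_\nu=\sigma(\nu,\cdot)|_\Lambda$. There are three cases.

**The component is $\mathbb R$.** We show that $\mathfrak g_i$ is compact, which is clear if $m=1$. Let $m\ge2$. On $T\Lambda$, $\Phi_g$ is a scalar $\lambda_g$. Since $\lambda_g\,df_\nu$ is closed, $d\lambda_g\wedge df_\nu=0$ for all $\nu$, so $\lambda_g$ is constant by (b).

Take for $g$ the conjugation by a small $h\in\Lambda$. Integrating (1) from $e$ and letting $\nu\to\delta_e$ gives

$$\sigma(e,hyh^{-1})=\lambda_g\,\sigma(e,y),\qquad y\in\Lambda.$$

The choice $y=h\ne e$ shows that $\lambda_g=1$. The component of $0$ in a small sublevel set of $X\mapsto\sigma(e,\exp X)$ is therefore a bounded neighborhood of $0$ in $\mathfrak g_i$, invariant under the adjoint group. That group is thus bounded, and it preserves a scalar product.

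**The case $p\ge2$, $q=1$.** Now $\mathcal N_y$ acts irreducibly on $T_y\Lambda$, and $m\ge2$. If $df_\nu(y)=0$, then by (2) the operator representing $\mathrm{Hess}_yf_\nu$ with respect to $H_y$ commutes with $\mathcal N_y$. It is diagonalizable, hence scalar.

By (b) and (c), the $m+1$ quantities $\partial_cf_\nu(y)$ and $\varphi_\nu(y)=\partial_1^2f_\nu(y)$, taken in a chart, are independent linear forms in $\nu$. We obtain

$$\partial_a\partial_bf_\nu=h_{ab}\,\varphi_\nu+\textstyle\sum_c\gamma_{ab}^c\,\partial_cf_\nu,$$

with smooth coefficients independent of $\nu$ and $(h_{ab})$ positive definite.

We now argue as in the classical reduction of codimension for submanifolds. Equate $\partial_c\partial_a\partial_bf_\nu$ with $\partial_b\partial_a\partial_cf_\nu$ and contract with the inverse matrix $h^{ab}$. This expresses $(m-1)\partial_c\varphi_\nu$ linearly in terms of $(df_\nu,\varphi_\nu)$. So this pair solves a closed linear differential system, and it vanishes on $\Lambda$ if it vanishes at $e$. Consequently

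$$U=\mathcal D(\Omega)\big/\{\nu:\ f_\nu\text{ is constant}\}$$

has dimension $m+1$. If $u$ is the class of $\mu_e$, the map $\nu\mapsto df_\nu(e)$ identifies $U/\mathbb Ru$ with $T_e^*\Lambda$.

An element $\xi\in\mathfrak g_i\oplus\mathfrak g_i$ defines a vector field tangent to $\Lambda$. It acts on densities by $\xi\nu=\frac d{dt}\big|_0\exp(t\xi)\nu$. Differentiating (1) at the identity in the direction $\xi$ gives

$$df_{\xi\nu}+d(\xi f_\nu)=df_\nu\circ\dot\Phi.$$

This shows that the action descends to $U$, and that $df_{\xi\mu_e}(e)=-H_e(\xi(e),\cdot)$. We thus have two commuting representations $L,R$ of $\mathfrak g_i$ with

$$U=\mathbb Ru\oplus L(\mathfrak g_i)u=\mathbb Ru\oplus R(\mathfrak g_i)u.$$

Let $A$ be the commutant of $R(\mathfrak g_i)$, which is an associative algebra. Its elements are determined by their value at $u$, so $\dim A\le m+1$. It contains $\mathbb R1\oplus L(\mathfrak g_i)$, which has dimension $m+1$. Hence $\mathfrak g_i\simeq A/\mathbb R1$.

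**The case $p,q\ge2$.** For $X\in\mathfrak g_i$, $\mathrm{ad}\,X$ induces an inner derivation of the component. It is therefore the sum of a left and a right multiplication, and the next lemma, proved in Appendix B, applies.

**Lemma 1** *Let $p,q\ge2$. Consider a skew $\mathbb R$-bilinear bracket on $\mathrm{Mat}_{p\times q}(\mathbb K)$ such that $[X,Y]=a(X)Y-Yb(X)$ for some square matrices $a(X),b(X)$. Then $[X,Y]=XCY-YCX$ for a fixed $C\in\mathrm{Mat}_{q\times p}(\mathbb K)$.*

The product $XCY$ is associative. Adjoining a unit gives an algebra $A$ with $\mathfrak g_i\simeq A/\mathbb R1$. This proves Theorem 1. ■

Associative algebras are known to describe bi-invariant flat affine and projective structures (see [Medina et al., 2016]), and the commutant argument above belongs to that circle of ideas. What is proved here is that a stable loss forces them to appear.

### 3.3 Example with rigid transformations

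**Corollary 1** *The group $SE(n)$, $n\ge2$, has a locally stable loss if and only if $n=2$. A group with a non-compact simple Lie algebra has one if and only if that algebra is $\mathfrak{sl}_p(\mathbb R)$ or $\mathfrak{sl}_p(\mathbb H)$.*

**Proof:** Suppose that $\mathfrak g=A/\mathbb R1$. Let $J$ be the radical of $A$ and $S=A/J$. Then $J$ embeds as a nilpotent ideal of $\mathfrak g$, with reductive quotient $S/\mathbb R1$. If $\mathfrak g$ is perfect, the center of $S$ must be $\mathbb R$, so $S$ is $\mathrm{Mat}_p(\mathbb R)$ or $\mathrm{Mat}_p(\mathbb H)$. With Theorem 1, this settles the simple case.

For $n\ge3$, $\mathfrak{se}(n)$ is perfect and not compact. It is indecomposable, since every non-zero ideal contains the translations. So it would have to be some $A/\mathbb R1$, with $J=\mathbb R^n$ and $S/\mathbb R1=\mathfrak{so}(n)$. Compactness of this quotient forces $S=\mathbb H$ and $n=3$. But each $J^k/J^{k+1}$ is then a vector space over $\mathbb H$, which contradicts $\dim J=3$.

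Finally, $\mathfrak{se}(2)=A/\mathbb R1$ for $A=\mathbb C\oplus\mathbb C\varepsilon$, with $\varepsilon^2=0$ and $\varepsilon z=\bar z\varepsilon$. ■

This last algebra is used for blending planar motions in [Matsuda et al., 2014]. On $SE(3)$, the corollary shows that no continuous loss defines the mean of [Pennec and Arsigny, 2012], or any other bi-invariant mean.

## 4 The case of connected homogeneous manifolds

We return to an arbitrary transitive action, and now assume that the loss is symmetric. We first split the manifold locally, then globally, and finally specialize to Lie groups. In the statements, any of the factors may be absent.

### 4.1 Local splitting

**Theorem 2 (Symmetric locally stable losses)** *The manifold $M$ has a symmetric locally stable loss if and only if a neighborhood of $o$ is a product $N\times E\times I_1\times\dots\times I_r$ of a Riemannian manifold, an open subset of an affine space and intervals, such that each vector field of the action is the sum of a Killing field on $N$, an affine field on $E$ and fields on the $I_j$. The loss can then be chosen to be a squared distance.*

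**Proof:** Given such a product, set

$$\rho=\mathrm{dist}_N^2+\|v-v'\|^2+\textstyle\sum_j|t_j-t'_j|.\tag{3}$$

This is a squared distance. Its set of means is the product of the Riemannian means, the arithmetic mean and the median intervals, each of which is locally stable.

Conversely, apply Propositions 1 and 2 with $\Omega'$ connected. By transitivity, it suffices to find the product near one point.

**Use of the symmetry.** For a smooth vector-valued density $Z$ with compact support in $\Omega'$, define $\partial Z$ by $\int f\,\partial Z=\int df(Z)$. As $\Omega'$ is connected, these densities make up $\mathcal D_0(\Omega')$. Let $\mathcal U$ be the space of functions $u_Z=\sigma(\partial Z,\cdot)$. We work near a point where their differentials span, which exists by (b). In the global case any point will do.

By symmetry, (1) also holds in the first variable. Integrating it against $Z$ gives

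$$\sigma^g(\partial Z,\cdot)=u_{\Phi_gZ}.$$

Hence $u_Z\circ g=\sigma^g(\partial(g^{-1}Z),\cdot)$ belongs to $\mathcal U$ for $g$ near $e$, and for all $g$ in the global case. Moreover, (1) now reads $du_Z\circ\Phi_g=du_{\Phi_gZ}$, and this can be iterated. If $B$ is a polynomial in the fields $\Phi_g$ with constant coefficients, and $B^*$ is obtained by reversing its products, then

$$du_Z\circ B=du_{B^*Z}.\tag{4}$$

**The product.** Let $P_0$ be the sum of the units of the non-commutative components of $\mathcal N$, and $P_1,\dots,P_s$ the units of the components $\mathbb R$. Choose a polynomial $B$ equal to $P_i$ at a given point. It commutes with $P_i$, so its iterates under $t\mapsto3t^2-2t^3$ converge to $P_i$ uniformly near that point. A smooth uniform limit of closed forms is closed. By (4), $du\circ P_i$ is thus closed for all $u\in\mathcal U$.

These forms span the annihilator of $\ker P_i$, so each $\ker P_i$ is integrable. We obtain a local product $M_0\times\dots\times M_s$ on which $G$ acts factor by factor. Each $u\in\mathcal U$ is a sum $\sum u_i(y_i)$, with $du_i=du\circ P_i$.

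**The factor $M_0$ is affine.** The forms $du_0\circ B$ are closed. If $du_0(y)=0$, then by (2) every element of $\mathcal N_y$ is self-adjoint for $Q=\mathrm{Hess}_yu_0$. Therefore

$$Q(B_1B_2X,Y)=Q(X,B_1B_2Y)=Q(B_2B_1X,Y).$$

The kernel of $Q$ is a submodule containing the images of all commutators. The ideal generated by the commutators contains $P_0$, so $Q=0$ on $M_0$.

Choose coordinates on $M_0$ among the functions $u_0$. Any other $u_0$ becomes critical at a given point after subtracting a linear combination of these coordinates. Its second derivatives therefore vanish everywhere, and it is affine. Since the action preserves the functions $u_0$ modulo constants, it is affine on $M_0$.

**The other factors.** Let $\nu,\nu'$ be finitely supported measures of mass zero. The function $\sigma(\nu,\cdot)$ is a pointwise limit of elements of $\mathcal U$. Hence $\sigma(\nu,\nu')$ depends only on the marginals of $\nu'$ on the factors and, by symmetry, on those of $\nu$. Now

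$$\sigma(x,y)=-\tfrac12\,\sigma(\delta_x-\delta_y,\delta_x-\delta_y).\tag{5}$$

So, if $x$ and $y$ differ only in the factor $i$, then $\sigma(x,y)=\sigma_i(x_i,y_i)$ for a loss $\sigma_i$ on $M_i$.

For $i\ge1$, $\Phi_g$ acts on $TM_i$ as a scalar $\lambda_{g,i}$, and the forms $\lambda_{g,i}\,du_i$ are closed. Thus $\lambda_{g,i}$ depends only on $y_i$, and it is constant if $\dim M_i\ge2$. In that case, integrating (1) along $M_i$ gives

$$\sigma_i(gx_i,gy_i)=\lambda_{g,i}\,\sigma_i(x_i,y_i).\tag{6}$$

The next lemma shows that such a factor is Riemannian or affine. Grouping the factors by type proves the theorem. ■

**Lemma 2 (Similarities of a loss)** *Consider a transitive local action of a Lie group on a connected manifold. Let $\mathfrak g$ be its Lie algebra modulo the ideal that acts trivially, and $\mathfrak h$ the isotropy algebra of a point $o$. Suppose that $\exp(tX)$ multiplies a loss $\tau$ by $e^{t\chi(X)}$, for a character $\chi$ of $\mathfrak g$.*

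*(i) If $\chi(\mathfrak h)=0$, the action preserves a Riemannian metric near $o$. A global action preserving $\tau$ preserves a global Riemannian metric.*

*(ii) Otherwise, there are $a\in\mathfrak h$ and an ideal $\mathfrak n$ such that $\mathfrak g=\mathfrak h\oplus\mathfrak n$, $\mathfrak h=\ker\mathrm{ad}\,a$, and the eigenvalues of $\mathrm{ad}\,a$ on $\mathfrak n$ have positive real parts. The map $go\mapsto\mathrm{Ad}(g)a$ is an equivariant local diffeomorphism into the affine space $a+\mathfrak n$.*

The proof is in Appendix C.

### 4.2 Global splitting

**Theorem 3 (Homogeneous manifolds with a stable distance)** *The manifold $M$ has a stable proper distance if and only if there is an equivariant diffeomorphism*

$$M\simeq N\times\mathbb R^m\times L_1\times\dots\times L_r,$$

*where $G$ acts by isometries on the Riemannian manifold $N$, by affine maps on $\mathbb R^m$, and by diffeomorphisms on each line $L_j\simeq\mathbb R$.*

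**Proof:** On such a product, $N$ is homogeneous, hence complete, and (3) defines a stable proper distance.

For the converse, we use the global case of Proposition 1. We may assume that $G$ is simply connected, and lift the action, $\sigma$, $\mathcal U$ and $\mathcal N$ to the universal cover $\tilde M$. There, the $P_i$ and the $u_i$ are globally defined.

**The cover is a product.** The relation "$u_i(x)=u_i(y)$ for all $u\in\mathcal U$" is closed and invariant. The connected components of its classes are the leaves of $\ker P_i$. The stabilizer of a class is a closed subgroup, and its identity component has a leaf as an orbit. The space of leaves $M_i$ is the quotient of $G$ by this closed connected subgroup, so it is a simply connected manifold. We obtain an equivariant local diffeomorphism

$$\pi=(\pi_i):\tilde M\to\textstyle\prod_iM_i.$$

The argument giving (5) still shows that, for $x,y$ on one leaf of $\mathrm{im}\,P_i$, the value $\sigma(x,y)$ depends only on $\pi_i(x)$ and $\pi_i(y)$.

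Let $c$ be a path in $M_i$, lifted on $[0,t_0)$ to a path $\tilde c$ in such a leaf. Near $c(t_0)$, the map $\pi_i$ has a section with values in some leaf of $\mathrm{im}\,P_i$. Computing $\sigma$ along this section shows that $\sigma(\tilde c(t),\tilde c(t'))\to0$ as $t,t'\to t_0$. Since $\sqrt\sigma$ is complete on $M$, the projection of $\tilde c$ to $M$ converges. So does $\tilde c$, and the lift extends.

We can therefore change each coordinate freely, and $\pi$ is onto. A surjective equivariant local diffeomorphism from a homogeneous manifold is a covering. Hence $\pi$ is a diffeomorphism.

**The loss is a sum.** For $Z,Z'$ compactly supported in $\tilde M$, let $\beta(Z,Z')=\sigma(\partial Z,\partial Z')$. Pushing them down to $M$ and using (4) gives

$$\beta(BZ,Z')=\beta(Z,B^*Z').$$

We claim that $\beta(Z,Z')=0$ when $Z$ is tangent to $M_i$ and $Z'$ to $M_j$, with $i<j$.

If $i\ge1$, the distribution kernel of this part of $\beta$ is annihilated by all the functions $\lambda_{g,i}(x_i)-\lambda_{g,j}(y_j)$. These have no common zero, because the two components of $\mathcal N_z$ are distinct at a point with $z_i=x_i$ and $z_j=y_j$. So the kernel vanishes.

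If $i=0$, choose near any point a polynomial $B$ in the ideal generated by the commutators that is invertible on $TM_0$. With a partition of unity, we may write $Z=BZ''$. Since $B^*Z'=0$, the claim follows.

Now write $\delta_x-\delta_y$ as a sum of differences that change one coordinate at a time. Each is a weak limit of densities $\partial Z$ with $Z$ tangent to the corresponding factor. By (5),

$$\sigma(x,y)=\textstyle\sum_i\sigma_i(x_i,y_i).$$

Two points of $\tilde M$ thus have the same image in $M$ exactly when all the $\sigma_i(x_i,y_i)$ vanish. Each relation $\sigma_i=0$ is a closed invariant equivalence relation with discrete classes. Therefore $M=\prod M'_i$, where $M'_i$ is a homogeneous manifold covered by $M_i$, and $\sqrt{\sigma_i}$ is a proper distance on $M_i'$. It remains to identify these factors.

**The factor $M'_0$.** A basis of the affine functions $u_0$ modulo constants gives a local diffeomorphism $D:M_0\to\mathbb R^m$, equivariant for an affine action. Each $\sigma_0(\delta_x-\delta_y,\cdot)$ is a limit of such functions, so it is an affine function of $D$. By symmetry and (5), $\sigma_0(x,y)=Q(Dx-Dy)$ for a quadratic form $Q$. This form is positive definite, since $\sigma_0$ is positive on distinct nearby points. Thus $D$ embeds $M_0'$ isometrically as an open subset of a Euclidean space. By completeness it is onto.

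**The other factors of dimension at least two.** Here (6) holds for all $g$. If $\lambda_{g,i}\equiv1$, the factor is Riemannian by Lemma 2(i).

Otherwise, a one-parameter subgroup contracts the complete distance $\sqrt{\sigma_i}$ and has a fixed point. Then $M'_i$ is contractible, its isotropy group is connected, and Lemma 2(ii) gives an equivariant covering of the orbit of $a$ in $a+\mathfrak n$. This orbit is open and invariant under the expanding flow $e^{t\,\mathrm{ad}\,a}$. It is therefore all of $a+\mathfrak n$, and the factor is an affine space.

**The factors of dimension one.** These are lines or circles. By additivity, every sample $\mu$ on a factor has a common minimizer for all the $\sigma_i^g(\mu,\cdot)$. The next lemma, proved in Appendix D, shows that the circles are Riemannian factors. ■

**Lemma 3** *Let $G$ act transitively on a circle with a symmetric loss $\tau$. If the functions $\tau^g(\mu,\cdot)$, $g\in G$, have a common minimizer for every sample $\mu$, then $G$ preserves a Riemannian metric.*

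**Example with lines and planes.** The affine $k$-planes of $\mathbb R^n$, $0<k<n$, have no proper distance that is stable under $SE(n)$. Indeed, the tangent space consists of the affine maps $\mathbb R^k\to\mathbb R^{n-k}$. Every non-zero subspace invariant under the isotropy contains the constant maps, so there can be only one factor. It is not Riemannian, because translations along the plane act as shears. It is neither an affine space nor a line, because the manifold retracts onto a Grassmannian.

**Example with compact manifolds.** If $M$ is compact, a stable distance exists only when an invariant Riemannian metric does. This excludes projective spaces under the projective group and spheres under the conformal group.

### 4.3 Stable distances on Lie groups

**Theorem 4 (Translations and inversion)** *Let $G$ be a connected Lie group, with its left and right translations. Below, $A$ denotes a finite-dimensional real associative algebra, possibly without unit.*

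1. *A symmetric locally stable loss exists if and only if $\mathfrak g\simeq\mathfrak k\oplus A$, with $\mathfrak k$ compact.*
2. *A stable proper distance exists if and only if $G\simeq K\times(1+A)$, with $K$ a compact group and $A$ nilpotent.*
3. *A stable proper distance whose means also commute with inversion exists if and only if $G$ is the product of a compact group and a simply connected nilpotent group of step at most two.*

**Proof:** For sufficiency, combine a bi-invariant metric with a Euclidean metric on $1+A$, where translations are affine. In the third case, use exponential coordinates, in which translations and inversion are all affine. We turn to necessity.

1\. By Section 3.2, the components $\mathbb R$ give compact ideals. By Section 4.1, the subgroup tangent to $\mathrm{im}\,P_0$ carries near $e$ a bi-invariant flat connection without torsion. Put $XY=\nabla_XY$ for left-invariant fields, so that $[X,Y]=XY-YX$. Flatness and right invariance give

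$$X(YZ)-Y(XZ)=[X,Y]Z,\qquad [X,YZ]=[X,Y]Z+Y[X,Z].$$

Subtracting yields $(YZ)X=Y(ZX)$. So this ideal is an associative algebra $A$.

2\. Each $M'_i$ is a quotient of $G$ compatible with both translations, hence a quotient group, and $G$ is their direct product. For $i\ge1$ the Lie algebra is compact, and Milnor's result applies. The resulting vector factors are groups $1+A$ with zero product.

The group $M'_0$ is a whole affine space. Its homomorphism to the invertible elements of $1+A$ is a local diffeomorphism that preserves the connections. It is thus an affine bijection onto $1+A$. Every element of $1+A$ is therefore invertible, so $A$ has no non-zero idempotent and is nilpotent.

3\. Appendix A now gives (1) for every $g$ in the group generated by the translations and the inversion. Define $\mathcal N$ with all these $\Phi_g$. The preceding arguments apply unchanged, and the inversion now preserves $\mathcal N$, $P_0$ and $\mathcal U$. It is therefore affine on $M'_0=1+A$. Since $(1+a)^{-1}=1-a+a^2-\cdots$, we get $a^2=0$ for all $a$. So $A$ is anticommutative, and $abc=-cab=acb=-abc$. Hence $A^3=0$, and $1+A$ has step at most two. ■

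**Corollary 2** *For $n\ge2$, no symmetric loss on $SE(n)$ is locally stable under left and right translations. In particular, no squared distance is.*

**Proof:** By Corollary 1, only $n=2$ remains. As $\mathfrak{se}(2)$ is indecomposable and not compact, it would be an associative algebra $A$. Let $S$ be the quotient of $\mathbb R1\oplus A$ by its radical. Then $S/\mathbb R1$ is a reductive quotient of $\mathfrak{se}(2)$, so $\dim S\le2$. Since $S$ maps onto $\mathbb R$, it is $\mathbb R$ or $\mathbb R\times\mathbb R$. Left and right multiplications then have real eigenvalues, and they commute. Every $\mathrm{ad}\,X$ thus has real eigenvalues, which is false for a rotation. ■

## 5 Discussion

Theorem 3 identifies the weaker condition sought in [Pennec, 2004]. By Lie's classification, each line factor is affine unless it carries the action of the universal cover of $PSL_2(\mathbb R)$. Apart from that exception, the existence of any stable proper distance implies the existence of a complete Riemannian metric with an *invariant Levi-Civita connection*, namely the product metric on $N\times\mathbb R^m$. For this metric, the group commutes with the exponential maps, preserves the cut loci and multiplies the volume by constants. It therefore transports covariances, Mahalanobis distances and Normal laws together with the mean.

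For rigid transformations of space the answer is negative, and it remains so for robust, non-smooth or asymmetric losses, and for arbitrarily concentrated data. One must give up either bi-invariance or the definition of the mean as the minimizer of a sum of losses.

We have classified the spaces that carry a stable distance, and not all the stable distances on a given space. Asymmetric losses are classified only locally and on Lie groups. Their study on general homogeneous manifolds remains open, since relation (4) is then unavailable.

## A Comparison with the translates

We prove Proposition 1.

**Common minimizers.** Local stability provides an open set $\Omega\ni o$, a compact set $C\supset\Omega$ and an open set $W_0\ni e$ with the following property. For every sample $\mu$ in $\Omega$, the functions $\rho^h(\mu,\cdot)$, $h\in W_0$, have the same minimizers on $C$. All minima below are taken on $C$.

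In the global case, take $\Omega=C=M$ and $W_0=G$. Properness then keeps the minimizers in a compact set whenever the supports of the probabilities stay in one.

A probability $\mu$ with compact support in $\Omega$ is a weak limit of samples in its support. A limit point of their minimizers minimizes all the $\rho^h(\mu,\cdot)$. We call a point with this property a *common minimizer*.

**Smoothing.** Choose a smooth non-zero function $k\ge0$ with compact support in $W_0$, and $W$ such that $(\mathrm{supp}\,k)W\subset W_0$. With a right Haar measure, put

$$\sigma=\int k(h)\,\rho^h\,dh.$$

This is a loss, and a common minimizer minimizes every $\sigma^g(\mu,\cdot)$, $g\in W$. In particular, if $\sigma(\mu,\cdot)$ has a unique minimizer, that point is a common minimizer.

Near any $y_0\in\Omega$, choose a smooth map $s$ into $G$ with $s(y)y_0=y$ and $s(y_0)=e$. A change of variables gives

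$$\sigma^g(\nu,y)=\iint k\big(h\,s(y)^{-1}g^{-1}\big)\,\rho(hx,hy_0)\;d\big(s(y)^{-1}\nu\big)(x)\,dh.\tag{7}$$

The variables $(g,y)$ now occur only in smooth factors, which proves (a).

**The differentials span.** Let $O\subset\Omega$ be open. Suppose that the $d\sigma(\nu,\cdot)$, $\nu\in\mathcal D_0(O)$, fail to span on some non-empty open subset of $O$. Where their rank is maximal in that subset, their common kernel is a smooth non-zero distribution. An integral curve gives points $y\ne y'$ of $O$ with $\sigma(\nu,y)=\sigma(\nu,y')$ for all such $\nu$. Letting $\nu\to\delta_y-\delta_{y'}$ yields $\sigma(y,y')+\sigma(y',y)=0$, which is impossible. Spanning is an open condition, so this proves the second part of (b).

**Non-degenerate minima.** Choose $\nu_1,\dots,\nu_n\in\mathcal D_0(\Omega)$ such that the $u_a=\sigma(\nu_a,\cdot)$ are coordinates on an open set $O\subset\Omega$. Choose a probability $\mu^0\in\mathcal D(\Omega)$ that is positive on their supports. We can take it so close to a Dirac mass in $O$ that all its minimizers lie in $O$. For small $t$, the same holds for the probability $\mu^t=\mu^0+\sum t_a\nu_a$. On $O$, its expected loss has the form $f(u)+t\cdot u$.

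By Sard's theorem, all its critical points in $O$ are non-degenerate for almost every $t$. The minimal value is concave in $t$, hence differentiable almost everywhere, and every minimizer $u$ is a supergradient. So the minimizer is unique for almost every $t$.

Fix $t$ with both properties. A unique non-degenerate minimum persists under small perturbations. By the inverse function theorem, it sweeps out an open set $\Omega'\subset O$ as $t$ varies. This proves (c) and the first part of (b).

**The endomorphisms.** For $y\in\Omega'$, define $\Phi_g(y)$ by requiring (1) for $\nu_1,\dots,\nu_n$. It is smooth by (a). Given a non-negative $\nu\in\mathcal D(\Omega)$, choose coefficients such that $\nu'=\nu+\sum c_a\nu_a$ satisfies $d\sigma(\nu',y)=0$.

For small $\varepsilon\ge0$, the measure $\mu_y+\varepsilon\nu'$ is non-negative, and $y$ is still its unique minimizer for $\sigma$. Hence $y$ is a common minimizer, and $d\sigma^g(\mu_y+\varepsilon\nu',y)=0$. It follows that $d\sigma^g(\nu',y)=0$, which is (1) for $\nu$. Linearity gives (d).

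This step uses only two properties of $\sigma^g$: its expected losses are smooth, and common minimizers minimize them.

**The global case.** Rename the objects just constructed $\sigma_*$ and $\Omega_*$. Choose elements $g_j$ such that the sets $g_j^{-1}\Omega_*$ cover $M$, and put

$$\sigma=\textstyle\sum_jc_j\,\sigma_*^{g_j},\qquad c_j>0.$$

For $\nu$ supported in a fixed compact set, (7) bounds the derivatives of order $r$ of each term, on compact sets, by a constant times $\|\nu\|_{C^r}$. A diagonal choice of small $c_j$ thus makes the series converge locally uniformly and preserves (a).

By Minkowski's inequality, $\sqrt\sigma$ is a distance. It is proper because $\sigma_*(x,y)\to\infty$ as $y$ leaves all compact sets. Common minimizers minimize all the $\sigma^g(\mu,\cdot)$.

On $g_j^{-1}\Omega_*$, the previous step gives $d\sigma^g=d\sigma_*^{g_j}\circ\Psi_g$. A point $y$ of this set is the unique non-degenerate minimizer of some $\sigma_*^{g_j}(\mu,\cdot)$, and it minimizes all the other terms. So $\sigma(\mu,\cdot)$ has a positive definite Hessian at $y$. That Hessian equals $\mathrm{Hess}_y\,\sigma_*^{g_j}(\mu,\cdot)$ composed with $\Psi_e(y)$, so $\Psi_e(y)$ is invertible. Hence (b), (c) and (d) hold everywhere, with $\Phi_g=\Psi_e^{-1}\Psi_g$. ■

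## B Brackets on rectangular matrices

We prove Lemma 1. Let $E_{ij}x$ be the matrix whose only non-zero entry is $x\in\mathbb K$, in position $(i,j)$. Take $X=E_{ij}x$ and $Y=E_{kl}y$, with $i\ne k$ and $j\ne l$.

The matrix $[X,Y]$ is supported in the union of row $k$ and column $l$. By skew-symmetry, it is also supported in the union of row $i$ and column $j$. Only the entries $(i,l)$ and $(k,j)$ remain. Computing the first of them in both ways gives

$$a(E_{ij}x)_{ik}\,y=x\,b(E_{kl}y)_{jl}.$$

For $x=y=1$, the left side is independent of $l$ and the right side of $i$. Call their common value $C_{jk}$. Setting $y=1$ then shows that the entry $(i,l)$ is $xC_{jk}y$. By skew-symmetry, $[X,Y]=XCY-YCX$ for all these pairs.

Subtracting this bracket preserves the hypothesis, so we may assume that all these pairs have zero bracket. Fix $X=E_{ij}x$. For $k\ne i$ and $l\ne j$, column $k$ of $a(X)$ and row $l$ of $b(X)$ now vanish off the diagonal. Moreover, $a(X)_{kk}\,y=y\,b(X)_{ll}$ for all $y$. These diagonal entries thus equal one central scalar, which we subtract from $a(X)$ and $b(X)$. Then $a(X)$ is supported in column $i$, and $b(X)$ in row $j$.

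For $Y=E_{il}$ with $l\ne j$, the matrix $[X,Y]=a(X)Y$ lies in column $l$. Exchanging $X$ and $Y$ shows that it also lies in column $j$. So it vanishes, and $a(X)=0$. The choice $Y=E_{kj}$, $k\ne i$, gives $b(X)=0$ in the same way. ■

## C Similarities of a loss

We prove Lemma 2. The second case parallels the nilpotency of Lie groups with a contracting automorphism [Siebert, 1986]. Note first that $\mathfrak h$ contains no non-zero ideal of $\mathfrak g$, by transitivity. In particular, an element of $\mathfrak g$ whose field vanishes near $o$ is zero.

**Isometries fixing $o$ are bounded.** Let $V$ be the component of $o$ in $\{\tau(o,\cdot)<\varepsilon\}$. It is relatively compact for small $\varepsilon$. Consider a group of diffeomorphisms of $V$ that preserves $\tau$ and normalizes $\mathfrak g$. We claim that its action on $\mathfrak g$ is bounded.

Otherwise, there are elements $h_j$ of this group and $X_j\to0$ with $Y_j=\mathrm{Ad}(h_j)X_j\to Y\ne0$. For $x\in V$ and small $t$, uniform continuity gives

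$$\tau\big(x,\exp(tY_j)x\big)=\tau\big(h_j^{-1}x,\exp(tX_j)h_j^{-1}x\big)\longrightarrow0.$$

So $Y$ vanishes on $V$, a contradiction.

The claim applies to the group generated by the flows of $\mathfrak h_0=\mathfrak h\cap\ker\chi$, which are complete on $V$. It also applies to the whole isotropy group of a global action preserving $\tau$. In case (i), the isotropy thus preserves a scalar product on $\mathfrak g/\mathfrak h$, and transporting it gives the metric.

**The expanding element.** In case (ii), $\mathrm{ad}\,\mathfrak h_0$ acts faithfully on $\mathfrak g$, by operators that are skew for some scalar product. So the Killing form $\kappa$ of $\mathfrak g$ is negative definite on $\mathfrak h_0$. Choose $a\in\mathfrak h$ with $\chi(a)=1$ and $\kappa(a,\mathfrak h_0)=0$.

For $b,b'\in\mathfrak h_0$, we have $[a,b]\in\mathfrak h_0$ and $\kappa([a,b],b')=\kappa(a,[b,b'])=0$. Hence $a$ commutes with $\mathfrak h$. More generally, suppose that $b=[a,X]$ lies in $\mathfrak h$ for some $X\in\mathfrak g$. Then $b\in\mathfrak h_0$ and $\kappa(b,b)=-\kappa(X,[a,b])=0$, so $b=0$.

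Suppose that $\mathrm{ad}\,a$ has an eigenvalue $z$ on $\mathfrak g/\mathfrak h$ with $\mathrm{Re}\,z\le0$. Then there is $X\notin\mathfrak h$ such that $e^{t\,\mathrm{ad}\,a}X$ is bounded for $t\ge0$. For $z\ne0$, take a non-zero real part of an eigenvector in $\mathfrak g\otimes\mathbb C$. For $z=0$, use the preceding paragraph.

Put $f(X)=\tau(o,\exp(X)o)$, and scale $X$ so that its forward orbit stays near $0$ and $f(X)>0$. Then $f(e^{t\,\mathrm{ad}\,a}X)=e^tf(X)$ is bounded, which is absurd.

All eigenvalues on $\mathfrak g/\mathfrak h$ therefore have positive real parts. Let $\mathfrak n$ be the sum of the corresponding generalized eigenspaces in $\mathfrak g$. It is complementary to $\mathfrak h$, and it is an ideal because $\mathrm{ad}\,a$ is a derivation. Finally, $X\mapsto[X,a]$ has kernel $\mathfrak h$ and image $\mathfrak n$, which gives the last assertion. ■

## D Actions on the circle

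We prove Lemma 3. By Lie's classification, we must exclude the $k$-fold cover of $PSL_2(\mathbb R)$. Write the circle as $\mathbb R/k\mathbb Z$, above the projective line $\mathbb R/\mathbb Z$. The acting group contains the group $\Gamma$ of integer translations. Replacing $\tau$ by $\sum_{\gamma\in\Gamma}\tau^\gamma$, we may assume that $\tau$ is $\Gamma$-invariant.

If $y$ is a common minimizer for $\mu$, then $gy$ minimizes $\tau(g\mu,\cdot)$ for all $g$, and this property passes to limits. For each open arc $I$ of length one, the group contains a hyperbolic flow that fixes the endpoints of the arcs $\gamma I$ and contracts each $\gamma I$ to a point $\gamma p$, with $p\in I$.

**The case $k=1$.** Let $\mu$ consist of three distinct points, and take for $I$ the complement of $y$. In the limit, $y$ minimizes the expected loss of $\varepsilon\delta_y+(1-\varepsilon)\delta_p$, where $\varepsilon\le1/3$. But $p$ has a strictly smaller expected loss.

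**The case $k\ge2$.** Let $\mu$ consist of $k+1$ equally spaced points. Their spacing is less than one. Choose $I$ containing two consecutive points, with $y$ outside its closure, and such that no endpoint of an arc $\gamma I$ is $y$ or a sample point. Every other arc $\gamma I$ then contains exactly one sample point.

Under the flow, $y$ tends to a point $p'\in\Gamma p$ different from $p$. This point must minimize

$$\sum_{\gamma\in\Gamma}\tau(\gamma p,\cdot)+\tau(p,\cdot).$$

The sum takes the same value at $p$ and at $p'$. The last term is zero at $p$ and positive at $p'$, which is a contradiction. ■
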